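\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=cyan]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\corr}{corr}

\title{Deep Message Passing on Sparse Graphs:\\ Sharp Thresholds for Out-of-Distribution Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
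\maketitle

\begin{abstract}
A linear classifier trained after one graph convolution, on a contextual stochastic block model of growing degree, is known to stay accurate when the edge probabilities change. We study the same question for deep nonlinear networks on graphs of bounded average degree. The network minimizes the cross-entropy among all networks of its depth on a graph of homophily $\Gamma$. It is then frozen and run on a graph of degree $D$ and homophily $\Gamma'$, with arbitrarily weak attributes. For $\Gamma'\ge\Gamma$ we prove that generalization has a sharp threshold at $D\Gamma\Gamma'=1$. For $\Gamma'<\Gamma$ we prove that the network generalizes once $D\Gamma'^2>\pi/2+6/D$, show that $\pi/2$ is optimal, and find the exact boundary at large degree. Far above these thresholds the test error has the optimal exponent. Exactly one training homophily, $\Gamma=1/\sqrt D$, generalizes to every test graph above the Kesten--Stigum threshold. The main tool is an inequality that replaces the Nishimori identity when belief propagation is run with the wrong parameter.
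\end{abstract}

\section{Introduction}

Graph neural networks are often trained on one graph and used on another. Baranwal, Fountoulakis and Jagannath \cite{BFJ21} gave a theoretical reason why this can work. In the contextual stochastic block model (CSBM) they showed that the cross-entropy minimizer, fitted after a single graph convolution, remains accurate on block models with other edge probabilities. Their classifier is linear and their degrees are $\omega(\log^2 n)$. They close with two open directions: nonlinear networks with many layers, and graphs of bounded average degree.

Their argument rests on the fact that the best linear classifier does not depend on the edge probabilities. This is no longer true in the two open settings. On a sparse graph the best deep network is belief propagation, and its activation function encodes the homophily of the training graph. On a new graph every message is therefore weighted wrongly, and the discrepancy passes through as many nonlinear layers as the network has. It is not clear whether any signal survives.

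We treat both directions together. We find that out-of-distribution generalization persists, that it has phase transitions, and that raising and lowering the homophily have different effects.

\subsection{Previous work}

Multi-layer networks on the CSBM are analyzed in \cite{BFJ23a}, and sparse graphs in \cite{BFJ23b}. Recently \cite{B26} proved a Kesten--Stigum dichotomy for the value of depth, using a rule that is a sum of per-vertex terms. The focus of these works is a network suited to the graph on which it is tested. Shifts in graph structure are studied in \cite{Liu23,Bao25}, which propose corrections and support them with analyses of shallow models.

Belief propagation with the \emph{correct} parameter is well understood. Its threshold on a tree is the Kesten--Stigum threshold \cite{EKPS00,PP10}, and its fixed points are analyzed in \cite{MNS16,YP23}. These analyses use the fact that the messages are true posteriors, through the Nishimori identity \cite{N81} or through comparison of channels. Neither is available after a shift.

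With the wrong parameter, the recursion is that of the Bethe lattice spin glass with a ferromagnetic bias, off the Nishimori line. The closest rigorous work is \cite{CCST86,CCCST90}. It locates the boundary of the paramagnetic phase on the binary tree, and studies the ordered phases near their onset by bifurcation theory. For block models, the cavity method predicts paramagnetic, retrieval and spin glass phases \cite{DKMZ11,ZM14}. On this basis Zhang and Moore \cite{ZM14} proposed running belief propagation at the spin glass temperature, which in our notation is $\Gamma=1/\sqrt D$. The shape of our phase diagram is thus predicted in physics. We know of no earlier proof that the recursion orders throughout the regions described below. The constant $\pi/2$ is familiar from recursive majority \cite{M98}, and the curve in Theorem~\ref{thm:large} is the replica-symmetric boundary of Sherrington and Kirkpatrick \cite{SK75}.

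\subsection{Our contributions}

Let $\Gamma$ be the homophily of the training graph, and let $D$ and $\Gamma'$ be the degree and homophily of the test graph.
\begin{itemize}
\item If $\Gamma'\ge\Gamma$, generalization has a sharp threshold at $D\Gamma\Gamma'=1$. The same threshold holds on every tree, with the branching number in place of $D$.
\item If $\Gamma'<\Gamma$, the network can fail on graphs where classification is possible. However large the shift, it loses at most a factor $\pi/2+6/D$ in the threshold. We find the exact loss as $D\to\infty$.
\item Far above the threshold, the frozen network has the optimal error exponent of the test graph.
\item For each test degree there is exactly one training homophily that loses nothing in the threshold.
\end{itemize}

Section~\ref{sec:elem} collects elementary estimates. Sections~\ref{sec:up} and~\ref{sec:down} treat stronger and weaker test homophily, and Section~\ref{sec:rate} bounds the test error.

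\subsection{The model}

The labels $y_1,\dots,y_n\in\{\pm1\}$ are independent and uniform. Given the labels, two nodes are joined independently with probability $p=D(1+\Gamma)/n$ if their labels agree and $q=D(1-\Gamma)/n$ otherwise. Thus $\Gamma=(p-q)/(p+q)$, as in \cite{BFJ21}. The attributes $X_i$ are independent, with law $N(\bm\mu,I/d)$ if $y_i=-1$ and $N(\bm\nu,I/d)$ if $y_i=1$. Half the log-likelihood ratio of $X_i$ is
\[
x_i=\frac d2\Big\langle \bm\nu-\bm\mu,\;X_i-\frac{\bm\mu+\bm\nu}2\Big\rangle\sim N(y_i\rho^2,\rho^2),\qquad \rho=\frac{\sqrt d}{2}\norm{\bm\mu-\bm\nu}>0.
\]
The training graph has parameters $(D_0,\Gamma)$ with $D_0>0$ and $0<\Gamma<1$. The test graph has parameters $(D,\Gamma')$ with $D>0$ and $0<\Gamma'\le1$. The means are the same in both.

A \emph{network of depth $L$} is any measurable rule that predicts the label of a node from its neighborhood of radius $L$, attributes included. We let $n\to\infty$ with $L$ fixed. The neighborhood then converges in total variation to a Poisson Galton--Watson tree, in which each child copies the label of its parent with probability $(1+\Gamma)/2$ \cite{MNS15}. The limiting training cross-entropy is minimized by the posterior probability of the label, and by nothing else up to null sets. By Bayes' rule on the tree, the posterior probability of $y_i=1$ is $(1+\tanh h_i^L)/2$, where
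\begin{equation}\label{eq:net}
h^0_{i\to j}=x_i,\qquad h^{t+1}_{i\to j}=x_i+\sum_{l\sim i,\,l\ne j}f(h^t_{l\to i}),\qquad h_i^L=x_i+\sum_{l\sim i}f(h^{L-1}_{l\to i}),
\end{equation}
and
\[
f(h)=\artanh(\Gamma\tanh h).
\]
We call \eqref{eq:net} the \emph{trained network}. It depends on $\Gamma$ but not on $D_0$.\footnote{Exact minimization is not essential. If depth-$L$ networks have limiting training loss tending to the minimum, their outputs converge in probability to the posterior, by Pinsker's inequality. The test law of a neighborhood is absolutely continuous with respect to the training law, and $h_i^L$ has no atom at $0$. Hence their test accuracies converge to that of \eqref{eq:net}.}

Now run the trained network on the test graph. Since $f$ is odd, the margin $y_ih_i^L$ converges in law to $h_L$, defined by
\begin{equation}\label{eq:rec}
h_0=x,\qquad u_t=\xi f(h_t),\qquad h_{t+1}=x+\sum_{j=1}^N u_{t,j}.
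\end{equation}
Here $x\sim N(\rho^2,\rho^2)$, $N$ is Poisson with mean $D$, $\xi$ is a random sign with mean $\Gamma'$, and the $u_{t,j}$ are copies of $u_t$. The variables in each equation are independent. Put
\[
\Adv_L=\E\sgn h_L,\qquad M_L=\E\tanh h_L .
\]
The limiting test accuracy is $(1+\Adv_L)/2$, and $M_L$ is the mean product of the label and the soft prediction.

Without the graph, the best advantage is of order $\rho$ for small $\rho$. We say that the trained network \emph{generalizes} if
\[
\liminf_{\rho\to0}\,\liminf_{L\to\infty}\Adv_L>0,
\]
and that it \emph{fails} if $\limsup_{L\to\infty}\Adv_L=O(\rho)$ as $\rho\to0$. The benchmark is the Kesten--Stigum threshold $D\Gamma'^2=1$. Above it, a network trained on the test distribution keeps a positive advantage as $\rho\to0$. Below it no network does; see \cite{EKPS00,KMS16}.

\subsection{Results}

Fix $\bar\Gamma<1$ and assume $\Gamma\le\bar\Gamma$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\bar\Gamma$.

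\begin{theorem}\label{thm:main}
Let $\kappa=D\Gamma\Gamma'$.
\begin{enumerate}
\item If $\kappa<1$, the trained network fails. In fact $\Adv_L\le\rho/(1-\kappa)$ for all $L$ and $\rho$.
\item If $\kappa>1$ and $\Gamma'\ge\Gamma$, it generalizes. In fact, for all $L$ and $\rho$,
\[
\Adv_L\ge\frac{M_L^2}4,\qquad M_L\ge\Big(\frac{C\kappa}{\kappa-1}+\frac1{\rho^2\kappa^L}\Big)^{-1}.
\]
\item If $\Gamma'<\Gamma$ and $D\Gamma'^2>\pi/2+6/D$, it generalizes.
\item If $D\Gamma^2>1$, there is $\eps=\eps(D,\Gamma)>0$ such that it generalizes when $\Gamma'>\Gamma-\eps$ and fails when $\Gamma'<D^{-1/2}+\eps$.
\end{enumerate}
\end{theorem}

By part 2, a distance of order $\kappa^{-L/2}/\sqrt d$ between the means gives a constant advantage at depth $L$. The factor $\sqrt D$ gained by one convolution in \cite{BFJ21} thus becomes a factor $\sqrt{D\Gamma\Gamma'}$ per layer, out of distribution and at bounded degree. When $D\Gamma^2\le1$, parts 1 and 2 decide every test homophily except $\Gamma'=1/(D\Gamma)$. Together with part 4 they give the following.

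\begin{corollary}\label{cor}
Let $D>1$. The trained network generalizes for every $\Gamma'$ with $D\Gamma'^2>1$ if and only if $\Gamma=1/\sqrt D$.
\end{corollary}

Among graphs of a given degree, the one that transfers most widely is therefore the critical one. Training on a cleaner graph strictly shrinks the set of test graphs on which the network works.

The threshold $\kappa=1$ does not depend on the Poisson structure. Let $T$ be an infinite, locally finite tree with root $o$. Broadcast the labels with correlation $\Gamma'_e$ across the edge $e$, run \eqref{eq:net} on the first $L$ levels, and define $h_L$ and $M_L$ at the root. A \emph{unit flow} is a function $\phi\ge0$ with $\phi_o=1$ whose value at each vertex is the sum of its values at the children. The \emph{branching number} $\br(T)$ is the supremum of those $b$ for which $\inf_\Pi\sum_{v\in\Pi}b^{-|v|}>0$, where $\Pi$ ranges over cutsets separating $o$ from infinity.

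\begin{theorem}\label{thm:tree}
Suppose that $\Gamma'_e\in[\Gamma,1]$ for every edge. Let $w_v$ be the product of $\Gamma\Gamma'_e$ along the path from $o$ to $v$.
\begin{enumerate}
\item For all $L$ and $\rho$, we have $\E\tanh h_L\ge c\,\E\tanh^2h_L$.
\item For every $\rho$ and every unit flow $\phi$, we have $\liminf_{L}M_L\ge c\big(\sum_v\phi_v^2/w_v\big)^{-1}$.
\item Let $\Gamma'_e=\Gamma'$ for all $e$. If $\Gamma\Gamma'\br(T)>1$, then $\inf_\rho\liminf_LM_L>0$. If $\Gamma\Gamma'\br(T)<1$, then $\sup_LM_L\to0$ as $\rho\to0$.
\end{enumerate}
\end{theorem}

Without a shift, part 1 is an equality with $c=1$; this is the Nishimori identity. The content of part 1 is that $c$ does not deteriorate with depth. Part 3 interpolates between the reconstruction threshold $\Gamma^2\br(T)=1$ of \cite{EKPS00}, at $\Gamma'=\Gamma$, and the ferromagnetic threshold $\Gamma\br(T)=1$ of \cite{L89}, at $\Gamma'=1$.

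At large degree we obtain the whole boundary. Let $Z$ be standard Gaussian. For $\beta>1$ let $q_\beta$ be the unique positive solution of $q_\beta=\E\tanh^2(\beta\sqrt{q_\beta}\,Z)$, and for $\beta\le1$ let $q_\beta=0$. Put
\[
r(\beta)=\beta(1-q_\beta),\qquad r(\infty)=\sqrt{2/\pi}.
\]

\begin{theorem}\label{thm:large}
Take a sequence of parameters with $D\to\infty$, $\sqrt D\,\Gamma\to\beta\in(0,\infty]$ and $\sqrt D\,\Gamma'\to\beta'\in(0,\infty)$. For all large $D$, the trained network generalizes if $\beta'r(\beta)>1$ and fails if $\beta'r(\beta)<1$.
\end{theorem}

The limits in $L$ and $\rho$ are taken here at fixed $D$, so the theorem does not follow from a Gaussian approximation at fixed depth. The case $\beta=\infty$ shows that the constant $\pi/2$ in Theorem~\ref{thm:main} cannot be lowered.

Our last result is the counterpart of the exponentially small test loss in \cite{BFJ21}.

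\begin{theorem}\label{thm:rate}
Let $\Gamma,\Gamma'\le\bar\Gamma$ and $0<\rho\le1$. Put $K=D\min(\Gamma,\Gamma')^2$ and $I=D\big(1-\sqrt{1-\Gamma'^2}\big)$. Then
\[
\limsup_{L\to\infty}\Prob(h_L\le0)\le\exp\big(-(1-C/K)\,I\big).
\]
\end{theorem}

In terms of the test edge probabilities, $I=\frac n2(\sqrt{p'}-\sqrt{q'})^2$. This is the optimal error exponent of the test block model \cite{ZZ16}. It is also the exponent of a majority vote over the true labels of the neighbors.

\subsection{Proof sketch}

The danger is that the network amplifies attribute noise until its messages are large and unrelated to the labels. For $\Gamma'\ge\Gamma$ we exclude this by showing that every message $u$ satisfies
\[
\E\chi(u)\ge\lambda\,\E[u\chi(u)]
\]
for all $\chi$ in a cone of odd increasing functions, with a fixed $\lambda>0$. The inequality says that $u$ is at least as well aligned with the label as a fictitious message $\tilde u$ of the same magnitude, for which $2\lambda\tilde u$ is a true log-likelihood ratio. Log-likelihood ratios add, so the sum of the fictitious messages obeys an exact identity. The cone is chosen so that this identity gives the inequality at the next layer with the same $\lambda$. Once the noise is bounded by the signal, $1/M_L$ behaves like the resistance of an electrical network.

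For $\Gamma'<\Gamma$ the noise grows faster than the signal and saturates first. The question is then whether a small bias grows or decays on a background of symmetric noise. We bound its growth rate uniformly over all backgrounds that can occur, so we do not need the background to converge.

\section{Elementary estimates}\label{sec:elem}

Put $J=\artanh\Gamma$, so that $\Gamma\le J\le C\Gamma$. From
\begin{equation}\label{eq:fprime}
f'(h)=\frac{\Gamma}{1+(1-\Gamma^2)\sinh^2h}
\end{equation}
we see that $f$ is concave on $[0,\infty)$, that $0<f'\le\Gamma$, that $|(\log f')'|\le2$, and that $J-f(h)\le C\Gamma e^{-2h}$ for $h\ge0$. Also $\Gamma|\tanh h|\le|f(h)|\le J|\tanh h|$. We write $\norm Y=(\E Y^2)^{1/2}$ for a random variable $Y$, and
\[
m_t=\E h_t,\qquad b_t=\E u_t,\qquad S_t=\E u_t^2 .
\]

Call $Y$ \emph{aligned} if $\E\psi(Y)\ge0$ for every odd nondecreasing $\psi$ for which $\psi(Y)$ is integrable. Equivalently, $Y$ stochastically dominates its symmetrization $\bar Y$, the product of $Y$ and an independent fair sign. Any variable that dominates a symmetric variable is aligned. Hence sums of independent aligned variables are aligned. If $Y$ is aligned, so is $\xi f(Y)$. By induction all margins and messages are aligned, both in \eqref{eq:rec} and on a fixed tree. Moreover $h_t-\rho^2$ is aligned, so $b_t>0$.

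We will often use the following consequence. If $Y$ is aligned, and $\psi_1,\psi_2$ are odd with $\psi_1'\le\psi_2'$ on a symmetric interval containing the range of $Y$, then
\begin{equation}\label{eq:slope}
\E\psi_1(Y)\le\E\psi_2(Y).
\end{equation}
For example $\E f(h_t)\le\Gamma m_t$, and therefore
\begin{equation}\label{eq:mean}
m_t\le\rho^2(1+\kappa+\dots+\kappa^t).
\end{equation}

\begin{lemma}\label{lem:adv}
In \eqref{eq:rec} we have $M_t^2/4\le\Adv_t\le m_t/\rho$.
\end{lemma}
\begin{proof}
Write $h_t=\rho Z+W$, with $W$ aligned and independent of $Z$. Then $\Adv_t=\E[2\Phi(W/\rho)-1]$, where $\Phi$ is the Gaussian distribution function, and \eqref{eq:slope} gives the upper bound.

Halving the Gaussian and Poisson parameters, write $h_t=Y+Y'$ with $Y,Y'$ independent, identically distributed, aligned and atomless. Let $F$ and $F_-$ be the distribution functions of $Y$ and $-Y$. Then $\Delta=F_--F\ge0$. Let its maximum $\delta$ be attained at $s_0$. For $s\ge s_0$ we have $\Delta(s)\ge\delta-(F(s)-F(s_0))$, and $F(s_0)+\delta\le1$. Thus
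\[
\Adv_t=2\int F_-\,dF-1=2\int\Delta\,dF\ge\delta^2 .
\]
For any $z$, we have $\E\tanh(z+Y)-\E\tanh(z-Y)=\int\sech^2(z+s)\Delta(s)\,ds\le2\delta$. Reflecting first $Y$ and then $Y'$ gives $2M_t\le4\delta$.
\end{proof}

For $D>1$ fix $k=k(D)>3$ such that
\begin{equation}\label{eq:k}
(k-3-k/D)(2k-6)\ge4k/D .
\end{equation}
Every large $k$ has this property. For $D\ge10/3$ we can and do take $k=6$. Call $Y$ \emph{regular} if $\E Y^4\le k(\E Y^2)^2$.

\begin{lemma}\label{lem:mom}
Let $D>1$. A Poisson$(D)$ sum of copies of a regular variable, plus any independent Gaussian, is regular. All $h_t$ and $u_t$ are regular. If $D\Gamma^2>1$, then
\begin{equation}\label{eq:floor}
S_t\ge\Gamma^2\Big(k+\frac{k}{D\Gamma^2-1}+\frac1{\rho^2(D\Gamma^2)^t}\Big)^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
Let the summands be copies of $u$, and let the total $h$ have mean $m$ and variance $\sigma^2\ge D\E u^2$. Its third and fourth cumulants satisfy $|D\E u^3|\le\sqrt{k/D}\,\sigma^3$ and $D\E u^4\le k\sigma^4/D$. Hence
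\[
k(\sigma^2+m^2)^2-\E h^4\ge\sigma^2\Big[(k-3-k/D)\sigma^2-4\sqrt{k/D}\,\sigma|m|+(2k-6)m^2\Big],
\]
which is nonnegative by \eqref{eq:k}.

Next, if $h$ is regular then so is $f(h)$. Choose $\alpha>0$ with $\alpha\norm{f(h)}=\norm h$. By concavity, $\alpha^2f(s)^2-s^2$ is nonnegative for $|s|$ below some level and nonpositive above it. The function $\alpha^2f(s)^2+s^2$ increases in $|s|$; let $A$ be its value at that level. Then
\[
\E[\alpha^4f(h)^4-h^4]=\E\big[(\alpha^2f(h)^2-h^2)(\alpha^2f(h)^2+h^2-A)\big]\le0 .
\]
The second claim follows by induction.

Finally, $\tanh^2s\ge s^2/(1+s^2)$, so the Cauchy--Schwarz inequality gives, for any $h$,
\begin{equation}\label{eq:cs}
\E\tanh^2h\ge\frac{(\E h^2)^2}{\E h^2+\E h^4}.
\end{equation}
With $v_t=\E h_t^2$ we get $S_t\ge\Gamma^2/(k+1/v_t)$. Since $v_{t+1}\ge DS_t$, it follows that $1/v_{t+1}\le(k+1/v_t)/(D\Gamma^2)$. Iterating from $v_0\ge\rho^2$ proves \eqref{eq:floor}.
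\end{proof}

\section{Generalization to stronger homophily}\label{sec:up}

\subsection{A cone of test functions}

We borrow the use of log-Lipschitz cones from the theory of transfer operators \cite{Liv95}. Put $a=3/(1-\bar\Gamma)$. Let $\Gc$ be the set of bounded $C^1$ functions $g$ on $\R$ such that $g'>0$ and $\log g'$ is $a$-Lipschitz. Let $\Cc$ be the set of odd $C^1$ functions on $[-J,J]$ with the same two properties. It contains the identity and $\tanh$.

The bound $g'(s)\le e^{a|s-s'|}g'(s')$ is preserved by shifts, reflections and averages. So for $g\in\Gc$ and any random variable $W$,
\begin{equation}\label{eq:oddpart}
s\mapsto\tfrac12\E[g(W+s)-g(W-s)]\quad\text{belongs to }\Cc.
\end{equation}

\begin{lemma}\label{lem:cone}
There is $\eps_0=\eps_0(\bar\Gamma)>0$ such that for all $\chi\in\Cc$ and $0\le\eps\le\eps_0$, the function
\[
G(h)=\chi(f(h))\big(1-\eps f(h)/\Gamma\big)
\]
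belongs to $\Gc$.
\end{lemma}
\begin{proof}
Let $Q=\chi/\chi'$. Then $|Q(s)|\le e^{aJ}|s|$, and $|Q'|=|1-Q\,(\log\chi')'|\le C$ almost everywhere. We have
\[
G'(h)=f'(h)\,\chi'(f(h))\,B(f(h)),\qquad B(s)=1-\frac\eps\Gamma\big(s+Q(s)\big).
\]
On $[-J,J]$ we have $|B-1|\le C\eps$ and $|B'|\le C\eps/\Gamma$. For small $\eps_0$ this gives $B\ge1/2$ and $|(\log B)'|\le1/\Gamma$. Hence $G'>0$ and $|(\log G')'|\le2+a\Gamma+1\le a$.
\end{proof}

\subsection{Comparison with calibrated messages}

For an aligned variable $u\in[-J,J]$ that is not identically zero, define
\[
\Lambda(u)=\inf_{\chi\in\Cc}\frac{\E\chi(u)}{\E[u\chi(u)]}.
\]
If $\chi\in\Cc$ and $\chi'(0)=1$, then $e^{-aJ}\le\chi'\le e^{aJ}$. So \eqref{eq:slope} gives
\begin{equation}\label{eq:harnack}
c\,\E u\le\E\chi(u)\le C\,\E u,\qquad c\,\frac{\E u}{\E u^2}\le\Lambda(u)\le\frac{\E u}{\E u^2}.
\end{equation}

Call $Y$ \emph{$\lambda$-calibrated} if $\E g(-Y)=\E[e^{-2\lambda Y}g(Y)]$ for all bounded $g$. This is the symmetry condition of coding theory \cite{RU08}, applied to $2\lambda Y$. It is preserved by independent sums. It is equivalent to $\E[\sgn Y\mid|Y|]=\tanh(\lambda|Y|)$, and so for bounded odd $\psi$ it gives
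\begin{equation}\label{eq:cal}
\E\psi(Y)=\E[\psi(Y)\tanh(\lambda Y)].
\end{equation}

In the next three lemmas, $h=x+\sum_ju_j$ is a finite sum of independent variables. Here $x\sim N(\rho^2,\rho^2)$, and the $u_j\in[-J,J]$ are aligned. The sum over $j$ may be empty.

\begin{lemma}\label{lem:compare}
Suppose that $\Lambda(u_j)\ge\lambda$ for all $j$, where $0<\lambda\le1$. Let $\tilde u_j$ be the $\lambda$-calibrated variable for which $|\tilde u_j|$ has the law of $|u_j|$. Let $\tilde x\sim N(\lambda\rho^2,\rho^2)$, and let $\tilde h=\tilde x+\sum_j\tilde u_j$, with independent terms. Put $u=\xi f(h)$, where $\xi$ is an independent sign with mean $\Gamma'>0$. Then for $\chi\in\Cc$ and $0\le\lambda'\le\eps_0\Gamma'/\Gamma$,
\begin{equation}\label{eq:compare}
\E\chi(u)-\lambda'\E[u\chi(u)]\ge\E\Big[\chi(f(\tilde h))\big(\Gamma'\tanh(\lambda\tilde h)-\lambda'f(\tilde h)\big)\Big].
\end{equation}
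\end{lemma}
\begin{proof}
We first show that $\E g(h)\ge\E g(\tilde h)$ for every $g\in\Gc$. Replace the summands one at a time. Replacing $x$ by $\tilde x$ cannot increase the expectation, since $g$ is increasing and $\lambda\le1$.

When replacing $u_j$, let $W$ be the sum of the other terms. The even part of $s\mapsto\E g(W+s)$ has the same mean at $u_j$ and at $\tilde u_j$. Its odd part $\chi_j$ lies in $\Cc$, by \eqref{eq:oddpart}. By \eqref{eq:cal} and the hypothesis,
\[
\E\chi_j(\tilde u_j)=\E[\chi_j(u_j)\tanh(\lambda u_j)]\le\lambda\E[u_j\chi_j(u_j)]\le\E\chi_j(u_j).
\]
This proves the claim.

The left side of \eqref{eq:compare} equals $\Gamma'\E G(h)$, with $G$ as in Lemma~\ref{lem:cone} and $\eps=\lambda'\Gamma/\Gamma'$. It is therefore at least $\Gamma'\E G(\tilde h)$. The variable $\tilde h$ is $\lambda$-calibrated, so \eqref{eq:cal} with $\psi=\chi\circ f$ identifies $\Gamma'\E G(\tilde h)$ with the right side.
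\end{proof}

By conditioning on $N$, the lemma also holds for Poisson sums. Put
\[
\lambda_0=\min\big(\eps_0,\sqrt{1-\bar\Gamma^2}\big).
\]

\begin{lemma}\label{lem:inv}
Suppose that $\Lambda(u_j)\ge\lambda_0$ for all $j$, and that $\E\xi\ge\Gamma$. Then
\[
\Lambda(\xi f(h))\ge\lambda_0\qquad\text{and}\qquad\E\tanh h\ge\lambda_0\,\E\tanh^2h .
\]
The same holds for Poisson sums.
\end{lemma}
\begin{proof}
We have $\sinh^2(\lambda_0s)\le\lambda_0^2\sinh^2s\le(1-\Gamma^2)\sinh^2s$. Comparing derivatives with the help of \eqref{eq:fprime} gives $\lambda_0f(s)\le\Gamma\tanh(\lambda_0s)$ for $s\ge0$. So for $\lambda=\lambda'=\lambda_0$, the integrand on the right of \eqref{eq:compare} is nonnegative. This proves the first claim.

For the second, take $\E\xi=\Gamma$ and $\chi=\tanh$. Since $\tanh u=\xi\Gamma\tanh h$,
\[
\Gamma^2\,\E\tanh h=\E\tanh u\ge\lambda_0\E[u\tanh u]\ge\lambda_0\E\tanh^2u=\lambda_0\Gamma^2\,\E\tanh^2h.\qedhere
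\]
\end{proof}

\subsection{A series law}

We now derive a concave recursion of the kind that \cite{PP10} obtains in the matched case.

\begin{lemma}\label{lem:series}
Suppose that $\Lambda(u_j)\ge\lambda_0$ for all $j$, and put $\Sigma=\rho^2+\sum_j\E\tanh u_j$. Then
\[
\E\tanh h\ge\frac{\Sigma}{1+C\Sigma}.
\]
\end{lemma}
\begin{proof}
Put $m=\E h$ and $V=\rho^2+\sum_j\E u_j^2$. By \eqref{eq:slope} we have $\Sigma\le m\le\Sigma/(1-\Gamma^2)$. By \eqref{eq:harnack} we have $V\le m/\lambda_0\le C\Sigma$.

Suppose first that $\Sigma\le1$. Start from the symmetric variable $\rho Z+\sum_j\bar u_j$, at which $\tanh$ has mean zero. Raise the mean of the Gaussian continuously to $\rho^2$, and then replace each $\bar u_j$ by $u_j$ in turn. Every intermediate sum $W$, with or without one term omitted, satisfies
\[
\E\tanh^2W\le V+m^2\le C_1\Sigma,
\]
where $C_1\ge1$ depends only on $\bar\Gamma$. Raising the mean therefore increases the expectation of $\tanh$ by at least $\rho^2(1-C_1\Sigma)$.

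When $\bar u_j$ is replaced, let $W$ be the sum of the other terms and let $z=\tanh W$. The increase is
\[
\E\,\frac{(1-z^2)\tanh u_j}{1-z^2\tanh^2u_j}\ge(1-\E z^2)\,\E\tanh u_j,
\]
by \eqref{eq:slope}. Summing, $\E\tanh h\ge\Sigma(1-C_1\Sigma)$. This proves the lemma when $\Sigma\le1/(2C_1)$.

If $\Sigma>1/(2C_1)$, then $\E h^2\ge m^2\ge c$. The $u_j$ are independent and bounded, so
\[
\E h^4\le C\big((\E h^2)^2+\E h^2\big).
\]
Now \eqref{eq:cs} gives $\E\tanh^2h\ge c$, and Lemma~\ref{lem:inv} gives $\E\tanh h\ge c$.
\end{proof}

\subsection{Proof of parts 1 and 2 of Theorem~\ref{thm:main}}

Part 1 follows from \eqref{eq:mean} and Lemma~\ref{lem:adv}.

For part 2, Lemma~\ref{lem:inv} gives $\Lambda(u_t)\ge\lambda_0$ for all $t$, by induction. Apply Lemma~\ref{lem:series} conditionally on $N$, with $\Sigma=\rho^2+N\Gamma\Gamma'M_t$. Since $D>1$, we have $\E\Sigma^2\le2(\E\Sigma)^2$. By the Cauchy--Schwarz inequality,
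\[
M_{t+1}\ge\frac{(\E\Sigma)^2}{\E\Sigma+C\E\Sigma^2},\qquad\text{so that}\qquad\frac1{M_{t+1}}\le2C+\frac1{\kappa M_t}.
\]
Iterate from $1/M_0\le C+\rho^{-2}$, and apply Lemma~\ref{lem:adv}.\qed

\subsection{Proof of Theorem~\ref{thm:tree}}

Fix $L$. Let $h_v$ be the margin at $v$ computed from its subtree, truncated at level $L$, and let $M_v=\E\tanh h_v$. Lemma~\ref{lem:inv}, applied from the leaves upward, shows that every message has $\Lambda\ge\lambda_0$. It also proves part 1.

Let $|v|<L$, and let $j$ range over the children of $v$. At $v$ we have $\Sigma\ge\sum_j(w_j/w_v)M_j$. Lemma~\ref{lem:series} and the Cauchy--Schwarz inequality give
\[
\frac{\phi_v^2}{w_vM_v}\le C\frac{\phi_v^2}{w_v}+\sum_j\frac{\phi_j^2}{w_jM_j}.
\]
At level $L$ we have $1/M_v\le C+\rho^{-2}$. Summing over the tree,
\[
\frac1{M_o}\le C\sum_{|v|\le L}\frac{\phi_v^2}{w_v}+\frac1{\rho^2}\sum_{|v|=L}\frac{\phi_v^2}{w_v}.
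\]
If $\sum_v\phi_v^2/w_v$ is finite, the last term tends to zero as $L\to\infty$. This proves part 2.

For every $b<\br(T)$ there is a unit flow with $\sum_v\phi_v^2b^{|v|}<\infty$ \cite{L90}. Taking $b=1/(\Gamma\Gamma')$ gives the first half of part 3.

If $\Gamma\Gamma'\br(T)<1$, there are finite minimal cutsets $\Pi$ with $\sum_{v\in\Pi}w_v$ arbitrarily small. Use $\E f(h_v)\le J$ on $\Pi$. Use $\E f(h_v)\le\Gamma\E h_v$ on the finite set $\Pi^\circ$ of vertices on the root's side of $\Pi$. For every $L$ this gives
\[
M_o\le\E h_o\le\rho^2\sum_{v\in\Pi^\circ}w_v+\frac J\Gamma\sum_{v\in\Pi}w_v .
\]
Let $\rho\to0$, and then take the infimum over $\Pi$.\qed

\section{Generalization to weaker homophily}\label{sec:down}

\subsection{Linearization around symmetric noise}

Assume that $D\Gamma^2>1$, $\Gamma'<\Gamma$ and $\rho\le1$. In this subsection the constants may also depend on $D,\Gamma,\Gamma'$, but not on $\rho$, $t$ or the test function.

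Let $\tau=\lceil\log(\rho^{-2})/\log(D\Gamma^2)\rceil$. By \eqref{eq:floor} there is $s_*=s_*(D,\Gamma)>0$ such that $S_t\ge s_*$ for all $t\ge\tau$. Since $\max(\kappa,1)<D\Gamma^2$ and $b_t\le m_t$, the bound \eqref{eq:mean} gives
\begin{equation}\label{eq:start}
b_{\tau+\ell}\to0\quad\text{as }\rho\to0,\text{ for each fixed }\ell .
\end{equation}
Thus at time $\tau$ the noise is of order one, while the signal is still small.

Let $\Kc$ be the set of symmetric regular laws on $[-J,J]$ with second moment at least $s_*$. It is weakly compact. For $t\ge\tau$, the law $\eta_t$ of $\bar u_t$ belongs to $\Kc$.

Given $\eta\in\Kc$, let $u\sim\eta$, let $H$ be a Poisson$(D)$ sum of copies of $u$, and let $\Fc\eta$ be the law of $f(H)$. The map $\Fc$ is continuous. Let $\Omega$ be the set of $\eta^{(0)}\in\Kc$ for which there exist $\eta^{(1)},\eta^{(2)},\ldots\in\Kc$ with $\Fc\eta^{(j+1)}=\eta^{(j)}$ for all $j\ge0$. A diagonal argument shows that $\Omega$ is compact. Every element of $\Omega$ is the image under $\Fc$ of an element of $\Omega$.

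For $\chi\in\Cc$ write
\[
\psi=\chi\circ f,\qquad\psi_*(s)=\E\psi(H+s).
\]
Then $\psi\in\Gc$ by Lemma~\ref{lem:cone}, and $\psi_*\in\Cc$ by \eqref{eq:oddpart}. The Mecke formula \cite{LP17} states that $\E[\psi(H)\sum_jg(u_j)]=D\,\E[g(u)\psi(H+u)]$, where the $u_j$ are the summands of $H$ and $u$ is independent of $H$. In particular,
\begin{equation}\label{eq:mecke}
\E[H\psi(H)]=D\,\E[u\psi_*(u)].
\end{equation}

Define three growth rates:
\[
R_1(\eta)=\inf_{\chi\in\Cc}\frac{\E[H\psi(H)]}{\E[f(H)\psi(H)]},\qquad
R_2(\eta)=R_1(\eta)\frac{\norm{f(H)}}{\norm u},\qquad
R_3(\eta)=\sup_{\chi\in\Cc}\frac{D\norm{\psi_*(u)}}{\norm{\psi(H)}}.
\]
We may normalize $\chi'(0)=1$, and the normalized functions form a compact subset of $C^1[-J,J]$. Hence the extrema are attained, and $R_1,R_2,R_3$ are continuous on $\Kc$. Neither $\Omega$ nor these rates depend on $\Gamma'$.

\begin{lemma}\label{lem:criterion}
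The set $\Omega$ is nonempty. The trained network generalizes if $\Gamma'\min_\Omega R_1>1$ or $\Gamma'\min_\Omega R_2>1$. It fails if $\Gamma'\max_\Omega R_3<1$.
\end{lemma}
\begin{proof}
Let $t\ge\tau$ and $\delta_t=\rho+b_t$. Build $H$ from $\eta_t$, and normalize $\chi'(0)=1$.

\emph{Step 1: one layer.} For $0\le z\le1$, let $h^{(z)}$ be an $N(z\rho^2,\rho^2)$ variable plus an independent Poisson$(D)$ sum with jump law $(1-z)\eta_t+z\,\mathrm{Law}(u_t)$. Then $h^{(0)}=\rho Z+H$ is symmetric, and $h^{(1)}$ has the law of $h_{t+1}$.

Since $u_t$ is aligned, $h^{(z)}$ stochastically dominates $h^{(0)}$. Their means differ by $z(\rho^2+Db_t)$. So there is a coupling with
\begin{equation}\label{eq:couple}
\E|h^{(z)}-H|\le C\delta_t .
\end{equation}

Put $\psi_z(s)=\frac12\E[\psi(h^{(z)}+s)-\psi(h^{(z)}-s)]$. Differentiating in the Gaussian mean and in the Poisson intensity gives
\begin{equation}\label{eq:interp}
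\E\psi(h_{t+1})=\int_0^1\big(\rho^2\psi_z'(0)+D\,\E\psi_z(u_t)\big)\,dz .
\end{equation}
The function $\psi'$ is bounded, Lipschitz, and at least $cf'$. The second moments of $h^{(z)}$ and $H$ are bounded. Hence $c\le\psi_z',\psi_*'\le C$ on $[-J,J]$, and \eqref{eq:couple} gives $|\psi_z'-\psi_*'|\le C\delta_t\psi_*'$ there. Applying \eqref{eq:slope} in \eqref{eq:interp}, we obtain
\begin{equation}\label{eq:lin}
(1-C\delta_t)D\,\E\psi_*(u_t)\le\E\psi(h_{t+1})\le(1+C\delta_t)D\,\E\psi_*(u_t)+C\rho^2 .
\end{equation}
Taking $\chi$ to be the identity in \eqref{eq:interp} and using $\psi_z'\ge c$, we also obtain
\begin{equation}\label{eq:nodrop}
b_{t+1}\ge c\,b_t .
\end{equation}

\emph{Step 2: three measures of the signal.} Put
\[
A^1_t=\Lambda(u_t),\qquad A^2_t=\Lambda(u_t)\norm{u_t},\qquad A^3_t=\sup_{\chi\in\Cc}\frac{\E\chi(u_t)}{\norm{\chi(u_t)}} .
\]
By \eqref{eq:harnack} and $S_t\ge s_*$, each of them lies between $cb_t$ and $Cb_t$.

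The functions $f\psi$, $f^2$ and $\psi^2$ are Lipschitz, and their means at $h_{t+1}$ are at least $cs_*$. By \eqref{eq:couple}, their means at $h_{t+1}$ and at $H$ agree up to a factor $1+O(\delta_t)$ when $\delta_t$ is small.

We have $\E\chi(u_{t+1})=\Gamma'\E\psi(h_{t+1})$. Since $\psi_*\in\Cc$, the definitions and \eqref{eq:mecke} give
\[
A_t^1\,\E[H\psi(H)]\le D\,\E\psi_*(u_t)\le A_t^3\,D\norm{\psi_*(u_t)} .
\]
Substituting in \eqref{eq:lin}, we find for small $\delta_t$ that
\begin{equation}\label{eq:growth}
\begin{aligned}
A^i_{t+1}&\ge(1-C\delta_t)\,\Gamma'R_i(\eta_t)\,A^i_t\qquad(i=1,2),\\
A^3_{t+1}&\le(1+C\delta_t)\,\Gamma'R_3(\eta_t)\,A^3_t+C\rho^2 .
\end{aligned}
\end{equation}

\emph{Step 3: the background is close to $\Omega$.} We claim that for every relatively open set $\mathcal U$ with $\Omega\subseteq\mathcal U\subseteq\Kc$, there are $\ell$ and $\eps>0$ such that $\eta_t\in\mathcal U$ whenever $t\ge\tau+\ell$ and $\delta_t\le\eps$.

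Otherwise there is a sequence of pairs $(\rho,t)$ with $t-\tau\to\infty$, $\delta_t\to0$ and $\eta_t\notin\mathcal U$. By \eqref{eq:nodrop}, $\delta_{t-j}\to0$ for each fixed $j$. Pass to a subsequence along which every $\eta_{t-j}$ converges to some $\eta^{(j)}\in\Kc$. By \eqref{eq:couple}, $\Fc\eta^{(j+1)}=\eta^{(j)}$. Hence $\eta^{(0)}\in\Omega\setminus\mathcal U$, a contradiction. Together with \eqref{eq:start}, the claim also shows that $\Omega$ is nonempty.

\emph{Step 4: conclusion.} Suppose that $\Gamma'\min_\Omega R_i>1$ for some $i\in\{1,2\}$. By Step 3 and \eqref{eq:growth}, there are $\ell,\eps,\gamma>0$ such that for all small $\rho$ and all $t\ge\tau+\ell$,
\[
A^i_t\le\eps\quad\Longrightarrow\quad A^i_{t+1}\ge(1+\gamma)A^i_t .
\]
By \eqref{eq:nodrop} we always have $A^i_{t+1}\ge cA^i_t>0$. Hence $\liminf_tA^i_t\ge\min(c,1)\eps$, uniformly in small $\rho$. Since $\Gamma\Gamma'M_t=\E\tanh u_t\ge cb_t$, Lemma~\ref{lem:adv} shows that the network generalizes.

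Suppose instead that $\Gamma'\max_\Omega R_3<1$. In the same way, for small $\rho$ and $t\ge\tau+\ell$,
\[
A^3_t\le\eps\quad\Longrightarrow\quad A^3_{t+1}\le(1-\gamma)A^3_t+C\rho^2 .
\]
For small $\rho$ the premise holds at $t=\tau+\ell$, by \eqref{eq:start}, and then at all later times. Thus $\limsup_tm_t\le C\rho^2$, and Lemma~\ref{lem:adv} shows that the network fails.
\end{proof}

\subsection{Bounds on the growth rates}

\begin{lemma}\label{lem:rates}
For every $\eta\in\Kc$,
\[
R_1(\eta)>\frac1\Gamma,\qquad R_2(\eta)\ge\sqrt{\frac{D}{\pi/2+k/D}},\qquad R_3(\eta)<\sqrt D .
\]
\end{lemma}
\begin{proof}
The first bound holds because $|f(s)|<\Gamma|s|$ for $s\ne0$ and the infimum is attained.

For the third, let $W=\sum_j\psi_*(u_j)$, where the $u_j$ are the summands of $H$. The Mecke formula gives $\E[W\psi(H)]=D\norm{\psi_*(u)}^2=\E W^2$. Therefore
\begin{equation}\label{eq:corr}
\frac{D\norm{\psi_*(u)}}{\norm{\psi(H)}}=\sqrt D\,\corr(W,\psi(H)).
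\end{equation}
The correlation is less than one, because $\psi(H)$ is bounded and $W$ is not. The supremum is attained, so $R_3<\sqrt D$.

For the second, note that $|H|/|f(H)|$ and $|\psi(H)|$ both increase with $|H|$. Chebyshev's association inequality, under the measure weighted by $|f(H)|$, gives $R_1\ge\E|H|/\E|f(H)|$. With $\sigma=\norm H=\sqrt D\norm u$, this yields
\[
R_2\ge\sqrt D\,\E|H|/\sigma .
\]
We bound $\E|H|$ by the Fourier method that Haagerup \cite{H81} used for Khintchine's inequality.

Let $Y_v$ be a Poisson$(v)$ sum of fair signs. The Mecke formula and Fourier inversion give
\[
\frac{\E|Y_v|}{v}=\Prob(Y_v\in\{0,1\})=\frac1\pi\int_0^\pi(1+\cos\omega)e^{-v(1-\cos\omega)}d\omega=\frac4\pi\int_0^1\sqrt{1-s^2}\,e^{-2vs^2}ds .
\]
Both $\frac4\pi\sqrt{(1-s^2)_+}$ and $\frac4\pi e^{-4s^2/\pi}$ are probability densities on $[0,\infty)$. The logarithm of their ratio is concave in $s^2$ and vanishes at $0$. So they cross once, and the first is stochastically smaller. Replacing the first by the second gives
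\[
\E|Y_v|\ge v(1+\pi v/2)^{-1/2}.
\]

Let $\E^*$ be expectation under $\eta$ reweighted by $u^2/\E u^2$, and put $v=\sigma^2/u^2$. Then $D\,\E[1-\cos\omega u]=\E^*[v(1-\cos\omega u)]$. Apply Jensen's inequality to the concave function $1-e^{-s}$ in the identity
\[
\E|H|=\frac2\pi\int_0^\infty\frac{1-e^{-D\E[1-\cos\omega u]}}{\omega^2}\,d\omega .
\]
A second use of Jensen's inequality then gives
\[
\E|H|\ge\E^*\big[|u|\,\E|Y_v|\big]\ge\sigma\,\E^*\Big[\Big(\frac\pi2+\frac{u^2}{\sigma^2}\Big)^{-1/2}\Big]\ge\sigma\Big(\frac\pi2+\frac{\E u^4}{D(\E u^2)^2}\Big)^{-1/2}.
\]
Since $u$ is regular, this proves the bound on $R_2$.
\end{proof}

\subsection{Proof of parts 3 and 4 of Theorem~\ref{thm:main}}

In part 3 we have $D>\pi/2+6/D$. This forces $D>10/3$, so $k=6$. Also $D\Gamma^2>1$. Lemma~\ref{lem:rates} gives $\Gamma'\min_\Omega R_2>1$, and Lemma~\ref{lem:criterion} applies.

In part 4, compactness and Lemma~\ref{lem:rates} give $1/\min_\Omega R_1<\Gamma$ and $1/\max_\Omega R_3>D^{-1/2}$. By Lemma~\ref{lem:criterion} and part 2, the network generalizes for $\Gamma'>1/\min_\Omega R_1$. By Lemma~\ref{lem:criterion}, it fails for $\Gamma'<\min(\Gamma,1/\max_\Omega R_3)$.\qed

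\subsection{Proof of Theorem~\ref{thm:large}}

The function $g(\sigma)=\E\tanh^2(\sigma Z)/\sigma^2$ decreases strictly from $1$ to $0$ on $(0,\infty)$. For $1<\beta<\infty$ let $\sigma_\beta$ solve $g(\sigma_\beta)=\beta^{-2}$, so that $\sigma_\beta=\beta\sqrt{q_\beta}$. Put $\zeta=\tanh(\sigma_\beta Z)$, and put $\zeta=\sgn Z$ when $\beta=\infty$. In both cases
\[
r(\beta)=\corr(Z,\zeta),
\]
by Gaussian integration by parts when $\beta$ is finite. For finite $\beta>1$ we also have $\beta r(\beta)=\E[\sigma_\beta Z\zeta]/\E\zeta^2>1$.

We first remove the cases covered by Theorem~\ref{thm:main}. If $\beta'r(\beta)>1$, then $\beta\beta'>1$, and part 2 handles the terms of the sequence with $\Gamma'\ge\Gamma$. If infinitely many terms remain, then $\beta\ge\beta'$, and so $\beta>1$. If $\beta'r(\beta)<1$, then either $\beta\le1$ and part 1 applies, or $\beta>1$ and $\beta'<\beta$.

We may therefore assume that $\beta>1$ and $\Gamma'<\Gamma$. By Lemma~\ref{lem:criterion}, it suffices to show that $R_2/\sqrt D$ and $R_3/\sqrt D$ tend to $r(\beta)$ uniformly on $\Omega$. All limits below are uniform in $\eta\in\Omega$ and $\chi\in\Cc$.

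Put $\sigma=\norm H$ and $Y=H/\sigma$. The symmetric compound Poisson variable $Y$ has variance one and fourth cumulant at most $6/D$. So it converges to $Z$ in law, and also in the quadratic Wasserstein distance. The map $y\mapsto\tanh(sy)/s$ is $1$-Lipschitz, so $\E\tanh^2(sY)/s^2\to g(s)$ uniformly in $s>0$.

Let $\sigma_-$ and $\sigma_+$ be the minimum and maximum of $\sigma$ on $\Omega$. A minimizer has a preimage in $\Omega$. Write $H'=\sigma'Y'$ for its Poisson sum, where $\sigma'\ge\sigma_-$. Then
\[
\sigma_-^2=D\,\E f(\sigma'Y')^2\ge D\Gamma^2\,\E\tanh^2(\sigma_-Y').
\]
Hence $g(\sigma_-)\le1/(D\Gamma^2)+o(1)$. In the same way, $g(\sigma_+)\ge1/(DJ^2)-o(1)$. So $\sigma\to\sigma_\beta$ if $\beta<\infty$, and $\sigma\to\infty$ if $\beta=\infty$.

If $\beta<\infty$, then $J\to0$. Thus $\chi(s)/\chi(J)-s/J\to0$ uniformly on $[-J,J]$, and $f/J-\tanh\to0$ uniformly on $\R$. If $\beta=\infty$, then $|f(H)|/J\to1$ in probability, and $\chi(s)/\chi(J)$ is a $C$-Lipschitz function of $s/J$. In both cases
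\begin{equation}\label{eq:limit}
\big(Y,\;f(H)/J,\;\psi(H)/\chi(J)\big)\longrightarrow(Z,\zeta,\zeta)
\end{equation}
in law, together with second moments. It follows that $R_2/\sqrt D\to\corr(Z,\zeta)$.

Now apply \eqref{eq:limit} to a preimage of $\eta$, with $\psi_*\in\Cc$ in place of $\chi$. This gives $\corr(\psi_*(u),u)\to1$. That correlation equals $\corr(W,H)$, for the variable $W$ in \eqref{eq:corr}. So \eqref{eq:corr} and \eqref{eq:limit} give $R_3/\sqrt D\to\corr(Z,\zeta)$ as well.\qed

\section{Rate of decay of the test error}\label{sec:rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The constants again depend only on $\bar\Gamma$. The bound is trivial for $K\le C$, so we assume that $K$ is large. Then $k=6$, and \eqref{eq:floor} gives $S_t\ge\Gamma^2/7$ for all large $t$.

We first show that the signal becomes of order one. Put $\Lambda_t=\Lambda(u_t)$, which is positive by \eqref{eq:harnack}. Apply Lemma~\ref{lem:compare} to $h_{t+1}$ with $\lambda=\min(\Lambda_t,1)$. By Lemma~\ref{lem:mom} the variable $\tilde h$ is regular, and $\E\tilde h^2\ge D\Gamma^2/7$. The Paley--Zygmund inequality and $\Gamma\sqrt D\ge1$ give
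\[
\E\tanh(\lambda|\tilde h|)\ge c\min(1,\Lambda_t\Gamma\sqrt D).
\]
By Chebyshev's association inequality, the right side of \eqref{eq:compare} is at least
\[
\E|\chi(f(\tilde h))|\,\big(\Gamma'\,\E\tanh(\lambda|\tilde h|)-\lambda'J\big).
\]
Consequently
\[
\Lambda_{t+1}\ge c\min\big(\Gamma'/\Gamma,\;\sqrt K\,\Lambda_t\big).
\]
For large $K$, the sequence $\Lambda_t$ at least doubles until it reaches $c\Gamma'/\Gamma$. Since $\Gamma'\E f(h_t)\ge\Lambda_tS_t$, there is a time $t$ at which $\E f(h_t)\ge c_1\Gamma$, for a constant $0<c_1\le1/2$.

At any such time, $m_{t+1}\ge c_1D\Gamma\Gamma'\ge c_1K$, and the variance of $h_{t+1}$ is at most $1+DJ^2\le CD\Gamma^2$. Hence $\Prob(h_{t+1}\le m_{t+1}/2)\le C/K$, and
\begin{equation}\label{eq:sat}
\E[1-f(h_{t+1})/J]\le C/K .
\end{equation}
In particular $\E f(h_{t+1})\ge J/2\ge c_1\Gamma$. By induction, \eqref{eq:sat} holds at all later times.

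Finally take $t$ large, and put $z=f(h_t)/J\in[-1,1]$ and $s=\artanh\Gamma'\le C\Gamma'$. Then
\[
\E e^{-s\xi z}\le\cosh s-\Gamma'\sinh s+\Gamma's\cosh s\;\E[1-z]\le\sqrt{1-\Gamma'^2}+\frac{C\Gamma'^2}K .
\]
The Chernoff bound gives
\[
\log\Prob(h_{t+1}\le0)\le\log\E e^{-sh_{t+1}/J}\le\frac{s^2}{2J^2}+D\big(\E e^{-s\xi z}-1\big)\le-I+\frac{CD\Gamma'^2}{K}.
\]
Since $D\Gamma'^2\le2I$, the theorem follows.
\end{proof}

\section{Conclusion and Future Work}

The out-of-distribution generalization found in \cite{BFJ21} extends to optimally trained deep nonlinear networks on sparse graphs, although these networks depend on the training distribution. Such a network can fail in two ways. If it trusts the edges too little, the signal is not amplified. If it trusts them too much, it saturates with noise. The second failure costs at most a constant factor in the threshold, and critical training avoids both. Two questions remain.
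\begin{enumerate}
\item For fixed $D$ with $D\Gamma^2>1$, we confine the transition to a window that closes as $D\to\infty$. We do not prove that it is a single point. The missing ingredient is a description of $\Omega$, which we expect to consist of one fixed point. We also leave open the critical line $\kappa=1$ with $\Gamma'>\Gamma$.
\item Our analysis concerns two balanced classes and the population minimizer, with $n\to\infty$ before $L\to\infty$. The symmetry between the classes is used throughout. Shifts in the class proportions, more classes, and depths that grow with $n$ will need further ideas.
\end{enumerate}

\end{document}
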